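# A Sharp Threshold for the Curse of Dimensionality in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end guarantees for Flow Matching (FM) have been proved for densities on $[0,1]^d$ with an $\alpha$-Lipschitz score, but they require a sample size exponential in $d$. We determine exactly when this is unavoidable. The answer changes at an explicit constant $\alpha_c=6.83226\ldots$. For $\alpha\le\alpha_c$ and every fixed $\varepsilon>0$, least squares FM over a suitable finite class of velocity fields reaches Wasserstein-2 error $\varepsilon\sqrt d$ from polynomially many samples, with a number of Euler steps independent of $d$. For $\alpha>\alpha_c$ and some fixed $\varepsilon$, every estimator needs $e^{\Omega(d)}$ samples in the worst case. The same constant governs stability. Below, at and above $\alpha_c$, the worst-case Grönwall exponent of the true velocity field is $O(1)$, $\Theta(\log d)$ and $\Theta(d)$, and the worst-case Poincaré constant is $O(1)$, $\Theta(d^{1/3})$ and $e^{\Theta(d)}$. We also locate the threshold for unequal upper and lower Hessian bounds. The learning guarantee is statistical: it does not bound training time or network size.

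## 1. Introduction

Flow Matching learns a velocity field by least squares and generates data by integrating it from Gaussian noise (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). Zhou & Liu (2025) analyzed the whole procedure, from a finite sample to the output of the Euler scheme. For targets on the unit cube with an $\alpha$-Lipschitz score, they state the rate $n^{-1/(3(d+5))}$ in Wasserstein-2 distance. Their bound on the Lipschitz constant of the velocity is of order $d\alpha^2$, and Grönwall's inequality exponentiates it.

Dimension therefore enters twice, through the rate and through the stability constant. Later work improves the rate for fixed $d$. FM is used when $d$ is large, however, and there the first question is whether any feasible sample size gives a nontrivial guarantee. The cube has diameter $\sqrt d$, so we ask for error $\varepsilon\sqrt d$, that is, root mean squared error $\varepsilon$ per coordinate.

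We answer this question for every value of $\alpha$. Our contributions are as follows:

- We identify an explicit threshold and find the order of the worst-case Grönwall exponent and Poincaré constant below it, at it and above it.
- We prove that FM needs only polynomially many samples up to and including the threshold. At the threshold this holds even though no dimension-free Grönwall bound exists.
- We prove that above the threshold every method needs exponentially many samples.

### 1.1. Assumptions

**Assumption 1.1** (Bounded support). The target $\pi$ is supported on $[0,1]^d$ and has density proportional to $e^{-V}$ there, with $V\in C^2([0,1]^d)$.

**Assumption 1.2** (Lipschitz score). For constants $a,b>0$, we have $-aI\preceq\nabla^2V\preceq bI$ on the cube.

We write $\mathcal P_d(a,b)$ for this class. The case $a=b=\alpha$ is the setting of Zhou & Liu (2025), with smoothness imposed on the support. No convexity, sparsity or low-dimensional structure is assumed.

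Let $\Lambda=\Lambda(b)$ be the principal eigenvalue of the one-dimensional problem

$$f''-bxf'+\Lambda f=0,\qquad f>0\text{ on }(-\tfrac12,\tfrac12),\qquad f(\pm\tfrac12)=0. \tag{1}$$

All our results depend on the sign of

$$\Delta:=\Lambda(b)-a .$$

**Lemma 1.3.** *The function $\Lambda$ is positive, continuous and nonincreasing. If $a=b=\alpha$, then $\Delta$ has the sign of $\alpha_c-\alpha$. Here $\alpha_c=8y_0^2=6.83226\ldots$, and $y_0$ is the positive root of $e^{y^2}=2y\int_0^ye^{u^2}\mathrm du$.*

The proof is in Appendix A.1.

### 1.2. Main Results

Throughout, $a$ and $b$ are fixed, and $c,C>0$ and all implied constants depend only on them. For the true velocity field $v_\pi$, define the *Grönwall exponent*

$$\Gamma(\pi):=\int_0^1\sup_x\big[\lambda_{\max}(\nabla v_\pi(x,t))\big]_+\,\mathrm dt .$$

Let $C_P(\pi)$ be the least constant such that $\mathrm{Var}_\pi F\le C_P(\pi)\int|\nabla F|^2\mathrm d\pi$ for all Lipschitz $F$. Let $\Gamma^*(d)$ and $C_P^*(d)$ be the suprema of these two quantities over $\mathcal P_d(a,b)$.

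**Theorem 1.4** (Stability). *As $d\to\infty$, the following hold.*

1. *If $\Delta>0$, then $C_P^*(d)\to1/\Delta$. For every $d$ we have $C_P^*(d)\le1/\Delta$, and $\nabla v_\pi\preceq CI$ on $\mathbb R^d\times[0,1)$ for all $\pi\in\mathcal P_d(a,b)$. In particular $\Gamma^*(d)\le C$.*
2. *If $\Delta=0$, then $C_P^*(d)=\Theta(d^{1/3})$ and $\Gamma^*(d)=\Theta(\log d)$.*
3. *If $\Delta<0$, then $C_P^*(d)=e^{\Theta(d)}$ and $\Gamma^*(d)=\Theta(d)$.*

**Theorem 1.5** (Polynomial sample complexity). *Suppose $\Delta\ge0$. Let $d\ge2$ and $0<\varepsilon\le1/2$. There are a finite class $\mathcal V$ of velocity fields, a stopping time $T<1$ and a number of steps $N\le\varepsilon^{-C}$, none depending on the target, with the following property. For every $\pi\in\mathcal P_d(a,b)$, minimize the empirical FM loss (4) over $\mathcal V$, using $n\ge d^{\,\varepsilon^{-C}}$ data points and $m\ge n$ noise draws. Then the law $\widetilde\pi$ generated by $N$ Euler steps satisfies*

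$$\mathbb E\,W_2(\widetilde\pi,\pi)\le\varepsilon\sqrt d .$$

**Theorem 1.6** (Exponential sample complexity). *Suppose $\Delta<0$. For all large $d$ and all $n\le e^{cd}$, every possibly randomized estimator $\widehat\pi$ based on $n$ samples satisfies*

$$\sup_{\pi\in\mathcal P_d(a,b)}\mathbb E\,W_1(\widehat\pi,\pi)\ge c\sqrt d .$$

Since $W_1\le W_2$, the class $\mathcal P_d(\alpha,\alpha)$ can be learned to every fixed accuracy per coordinate from polynomially many samples **if and only if $\alpha\le\alpha_c$**. Whenever this is possible, FM does it. We have not optimized the degree of the polynomial.

### 1.3. Related Work

**Error Analysis in Fixed Dimension** Minimax Wasserstein rates for smooth densities are due to Niles-Weed & Berthet (2022). For FM on the cube, see Fukumizu et al. (2025) and Gao & Jiao (2026). The latter attain the minimax rate up to logarithms, with constants that depend on $d$. They also observe that the two-sided Lipschitz bound in Lemma 1.4 of Zhou & Liu (2025) fails at the boundary as $t\to1$. Only the upper bound on $\nabla v_\pi$ is needed in Grönwall's inequality, which is why $\Gamma$ is one-sided.

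**Lipschitz Score and Lipschitz Flows** Bounding the flow through posterior covariances follows Kim & Milman (2012) and Mikulincer & Shenfeld (2023). The bounded-support estimate of the latter is exponential in the squared diameter, hence in $d$ here. Dimension-free estimates are known for suitable perturbations of strongly log-concave measures (Brigati & Pedrotti, 2025; Stéphanovitch, 2026).

**High-Temperature Functional Inequalities** Spectral conditions for quadratic interactions appear in Bauerschmidt & Bodineau (2019) and Eldan et al. (2022). Anari et al. (2024) treat general interactions on the discrete cube when the Hessian is sufficiently small. We apply Bochner's formula one coordinate at a time, as in Helffer (1998) and Ledoux (2001). The number $\Lambda(b)$ is, by duality, a model eigenvalue in the comparison theorem of Bakry & Qian (2000). The inequality $C_P\le1/\Delta$ could be derived by combining those two ideas. We prove its sharpness, and we replace the comparison by an identity whose remainder terms resolve the critical case.

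**Learning in High Dimension** Bizeul & Klartag (2025) use polynomial approximation to bound the entropy of Lipschitz functions. The preprint arXiv:2612.27425 obtains sample complexity $d^{\Theta(d^{1/3})}$ at constant $W_2$ error for a class of perturbations of the Gaussian with bounded curvature. The Hermite truncation in Section 3 is the same standard device. Our question is exactly where the curse of dimensionality begins.

| | Targets on the cube | Regime | Result |
|---|---|---|---|
| Zhou & Liu (2025) | Lipschitz score | fixed $d$ | stated rate $\widetilde O(n^{-1/(3(d+5))})$ |
| Gao & Jiao (2026) | $s$-Hölder density, $s\ge1$, bounded below | fixed $d\ge3$ | rate $\widetilde O(n^{-(s+1)/(2s+d)})$ |
| This paper | $\alpha$-Lipschitz score, $\alpha\le\alpha_c$ | error $\varepsilon\sqrt d$, $\varepsilon$ fixed | $\mathrm{poly}(d)$ samples suffice |
| This paper | $\alpha$-Lipschitz score, $\alpha>\alpha_c$ | error $c\sqrt d$ | $e^{\Omega(d)}$ samples are needed |

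*Table 1.* End-to-end results in Wasserstein distance.

## 2. Preliminaries

**Notations** We write $|\cdot|$ for the Euclidean norm, $\gamma=\mathcal N(0,I)$ and $\gamma_\sigma=\mathcal N(0,\sigma^2I)$. Translating the target changes none of the statements, so from now on the cube is $[-\frac12,\frac12]^d$. The probability measure on the cube with density proportional to $e^{-\Phi}$ is denoted by $\mu_\Phi$.

**Flow Matching** Let $X_0\sim\gamma$ and $X_1\sim\pi$ be independent, and let $\pi_t$ be the law of $X_t=tX_1+(1-t)X_0$. Given $X_t=x$, the law of $X_1$ is

$$\pi^{s,\theta}(\mathrm dy)\propto e^{\langle\theta,y\rangle-s|y|^2/2}\pi(\mathrm dy),\qquad s=\frac{t^2}{(1-t)^2},\quad\theta=\frac{tx}{(1-t)^2}.$$

Let $D_\pi(x,t)$ be its mean. The field $v_\pi=\mathbb E[X_1-X_0\mid X_t=\cdot\,]$ satisfies

$$v_\pi=\frac{D_\pi-x}{1-t},\qquad\nabla v_\pi=\frac{t}{(1-t)^3}\mathrm{Cov}(\pi^{s,\theta})-\frac{I}{1-t}, \tag{2}$$

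and its flow carries $\gamma$ to $\pi_t$. For the loss $\mathcal L(v)=\frac1T\int_0^T\mathbb E|X_1-X_0-v(X_t,t)|^2\mathrm dt$, we have

$$T\big(\mathcal L(v)-\mathcal L(v_\pi)\big)=\int_0^T\|v-v_\pi\|^2_{L^2(\pi_t)}\mathrm dt. \tag{3}$$

See Zhou & Liu (2025, Lemmas 4.1, D.1 and D.5). We use their empirical loss. With independent draws $x_i\sim\pi$, $z_j\sim\gamma$ and $t_j\sim\mathrm{Unif}[0,T]$, it is

$$\widehat{\mathcal L}(v)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\big|x_i-z_j-v(t_jx_i+(1-t_j)z_j,t_j)\big|^2. \tag{4}$$

Samples are generated from $\gamma$ by $N$ explicit Euler steps of length $T/N$.

**Properties of the True Velocity Field** The next three lemmas are proved in Appendix A. Note that adding an affine function to $V$ preserves Assumption 1.2.

**Lemma 2.1.** *If $\pi\in\mathcal P_d(a,b)$, then $1/C_P(\pi^{s,\theta})\ge\max\{\Delta+s/2,\ s-a\}$ for all $s\ge0$ and $\theta\in\mathbb R^d$.*

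For $\delta>0$, call a law $\nu$ on the cube *$\delta$-stable* if $1/C_P(\nu^{s,\theta})\ge\max\{\delta+s/2,\ s-a\}$ for all $s\ge0$ and all $\theta$.

**Lemma 2.2.** *Every law $\nu$ on the cube with $\Gamma(\nu)<\infty$ is an $e^{\Gamma(\nu)}$-Lipschitz image of $\gamma$. If $\nu$ is $\delta$-stable, then*

$$\nabla v_\nu\preceq\Big(C+\frac{t}{\delta+t^2/2}\Big)I\qquad\text{and}\qquad e^{\Gamma(\nu)}\le C(1+1/\delta).$$

These bounds degenerate at $\Delta=0$. The following lemma replaces them there. It says that even at the threshold, a small change of the score cannot move the target by a distance of order $\sqrt d$.

**Lemma 2.3.** *Suppose $\Delta\ge0$. For $j=0,1$, let $\Phi_j=V_j+s_j|x|^2/2$, where $V_j$ satisfies Assumption 1.2 and $s_j\in[0,1]$. Then for every $\eta\in(0,1]$,*

$$W_1(\mu_{\Phi_0},\mu_{\Phi_1})\le C\Big(\eta\sqrt d+\eta^{-2}\sup|\nabla\Phi_1-\nabla\Phi_0|\Big).$$

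Sections 3–5 prove Theorem 1.5. Section 6 describes the hard targets behind the lower bounds, which are proved in Appendix B. Appendix C assembles the proof of Theorem 1.4.

## 3. Approximation

We first cover the class of targets by a small family of stable ones.

**Theorem 3.1.** *Suppose $\Delta\ge0$, and let $0<\xi\le1/2$. There is a finite set $\mathcal N\subset\mathcal P_d(a,b)$ of $c\xi^6$-stable laws, with*

$$\log|\mathcal N|\le(d+1)^{C\xi^{-14}},$$

*such that every $\pi\in\mathcal P_d(a,b)$ is within $W_2$-distance $\xi\sqrt d$ of $\mathcal N$.*

*Proof.* Write $V=A+U$, where $A$ is the first-order Taylor polynomial of $V$ at $0$. Then $|\nabla U|\le C\sqrt d$. Let $\pi'$ have potential $A+(1-\delta)U$, so that $\pi'\in\mathcal P':=\mathcal P_d((1-\delta)a,b)$. Lemma 2.3 with $\eta=\delta^{1/3}$ gives $W_1(\pi,\pi')\le C\delta^{1/3}\sqrt d$. On the cube, $W_2^2\le\sqrt d\,W_1$. Hence $\delta=c\xi^6$ gives $W_2(\pi,\pi')\le\xi\sqrt d/2$.

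By Lemma 2.1, each $\nu\in\mathcal P'$ is $\delta a$-stable. By Lemma 2.2, it is the image of $\gamma$ under a $(C/\delta)$-Lipschitz map $\Xi_\nu$. Let $\Pi_k$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $k$. The Hermite expansion gives

$$\|\Xi_\nu-\Pi_k\Xi_\nu\|^2_{L^2(\gamma)}\le\frac{\mathbb E\|\nabla\Xi_\nu\|_{\mathrm{HS}}^2}{k+1}\le\frac{Cd}{\delta^2(k+1)}\le\frac{\xi^2d}{64}$$

for $k=\lceil C\xi^{-14}\rceil$.

If a subset of $\mathcal P'$ is $(\xi\sqrt d/2)$-separated in $W_2$, the corresponding projections $\Pi_k\Xi_\nu$ are $(\xi\sqrt d/4)$-separated in $L^2(\gamma)$. They lie in a ball of radius $\sqrt d$ in a space of dimension $d\binom{d+k}k\le(d+1)^{k+1}$. By the volume bound, the logarithm of their number is at most $(d+1)^{k+1}\log(1+8/\xi)$. Take $\mathcal N$ to be a maximal such subset. $\square$

## 4. Generalization

We will minimize the loss over $\mathcal V=\{v_\nu:\nu\in\mathcal N\}$. Grönwall's inequality cannot finish the argument at the threshold, because the stability factor $\xi^{-6}$ exceeds the inverse of the approximation error. We pass through relative entropy instead.

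**Lemma 4.1.** *Let $\pi,\nu$ be laws on the cube, let $\eta>0$, and let $T=1/(1+\eta)$. Then*

$$\eta\,\mathrm{KL}(\pi*\gamma_\eta\|\nu*\gamma_\eta)\le T\big(\mathcal L(v_\nu)-\mathcal L(v_\pi)\big)\le W_2^2(\pi,\nu)/\eta .$$

*Proof.* Put $K(\sigma)=\mathrm{KL}(\pi*\gamma_\sigma\|\nu*\gamma_\sigma)$ and $t=1/(1+\sigma)$. The mismatched estimation identity, or relative de Bruijn identity (Verdú, 2010), states that

$$K'(\sigma)=-\sigma^{-3}\|D_\pi-D_\nu\|^2_{L^2(\pi_t)}.$$

Joint convexity of relative entropy gives $K(\sigma)\le W_2^2(\pi,\nu)/(2\sigma^2)$. Since $|\mathrm dt|/(1-t)^2=\mathrm d\sigma/\sigma^2$, equations (2) and (3) give

$$T\big(\mathcal L(v_\nu)-\mathcal L(v_\pi)\big)=-\int_\eta^\infty\sigma K'(\sigma)\,\mathrm d\sigma=\eta K(\eta)+\int_\eta^\infty K(\sigma)\,\mathrm d\sigma .$$

Both inequalities follow. $\square$

**Lemma 4.2.** *Suppose $\Delta\ge0$ and $\nu\in\mathcal P_d(a,b)$. For every law $\pi$ on the cube and every $\eta\in(0,1]$,*

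$$W_1(\pi,\nu)\le C\eta\sqrt d+C\eta^{-6}\sqrt{\mathrm{KL}(\pi*\gamma_\eta\|\nu*\gamma_\eta)} .$$

*Proof.* We decompose $\nu$ by one step of stochastic localization (Eldan, 2013). Let $X\sim\nu$ and $Z,Z'\sim\gamma$ be independent. Put $s=\eta^6$ and $\theta=sX+\sqrt sZ'$. Given $\theta$, the law of $X$ is $\nu^{s,\theta}$.

Let $F$ be $1$-Lipschitz on $\mathbb R^d$ with $\int F\,\mathrm d\nu=0$. On the cube, $|sx-\theta|\le s\sqrt d+\sqrt s|Z'|$. Lemma 2.3 therefore gives

$$\mathbb E[F(X)\mid\theta]\le C\eta\big(\sqrt d+|Z'|\big).$$

The law $\nu^{s,\theta}$ is $(s/2)$-stable, so it is a $C\eta^{-6}$-Lipschitz image of $\gamma$. Apply Gaussian concentration first to $F(X)$ given $\theta$, and then to $|Z'|$ and $|Z|$. Since $F(X+\eta Z)\le F(X)+\eta|Z|$, we obtain

$$\log\mathbb Ee^{\lambda F(X+\eta Z)}\le C\lambda\eta\sqrt d+C\lambda^2\eta^{-12}\qquad(\lambda>0).$$

The Donsker–Varadhan inequality, optimized over $\lambda$, now bounds $\int F\,\mathrm d(\pi*\gamma_\eta)$ by the right side of the claim. Finally, $\int F\,\mathrm d\pi\le\int F\,\mathrm d(\pi*\gamma_\eta)+\eta\sqrt d$. Take the supremum over $F$. $\square$

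**Theorem 4.3.** *Suppose $\Delta\ge0$ and $\pi\in\mathcal P_d(a,b)$. Let $0<\eta\le1/2$ and $T=1/(1+\eta)$, and take $\mathcal N$ from Theorem 3.1 with $\xi=\eta^8$. If*

$$m\ge n\ge64\,\eta^{-34}\log(2|\mathcal N|/\eta),$$

*then any minimizer $v_{\widehat\nu}$ of (4) over $\mathcal V$ satisfies $\mathbb E\,W_2(\pi,\widehat\nu)\le C\sqrt{\eta d}$.*

*Proof.* By (2), each summand of $\widehat{\mathcal L}(v_\nu)$ equals $|x_i-D_\nu|^2/(1-t_j)^2$. It lies in $[0,B]$ with $B=4d/\eta^2$. McDiarmid's inequality, applied to the $n$ data points and the $m$ pairs $(t_j,z_j)$, gives

$$\mathbb P\big(|\widehat{\mathcal L}(v_\nu)-\mathcal L(v_\nu)|>u\big)\le2e^{-nu^2/B^2}.$$

Take $u=\eta^{15}d/2$ and a union bound over $\mathcal N$. Compare $\widehat\nu$ with an element of $\mathcal N$ nearest to $\pi$, using the upper bound in Lemma 4.1. With probability at least $1-\eta$,

$$T\big(\mathcal L(v_{\widehat\nu})-\mathcal L(v_\pi)\big)\le\xi^2d/\eta+2u=2\eta^{15}d .$$

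On this event, the lower bound in Lemma 4.1 gives $\mathrm{KL}(\pi*\gamma_\eta\|\widehat\nu*\gamma_\eta)\le2\eta^{14}d$. Lemma 4.2 then gives $W_1(\pi,\widehat\nu)\le C\eta\sqrt d$, so $W_2(\pi,\widehat\nu)\le C\sqrt{\eta d}$. Off the event, $W_2\le\sqrt d$. $\square$

## 5. Sampling

It remains to integrate the selected field.

**Lemma 5.1.** *Let $\nu$ be $\delta$-stable with $\delta\le1$, and let $N\ge\max\{(1-T)^{-1},\delta^{-1/2}\}$. The law $\widetilde\nu$ produced by the Euler scheme for $v_\nu$ satisfies*

$$W_2(\widetilde\nu,\nu)\le C\sqrt d\,\Big(1-T+\frac1{\delta^2(1-T)^4N}\Big).$$

*Proof.* Let $Y_t$ be the exact trajectory, with $Y_0\sim\gamma$. Along it,

$$\dot s=\frac{2t}{(1-t)^3},\qquad\dot\theta=\frac{Y_t+tD_\nu}{(1-t)^3}.$$

Differentiating $(1-t)\dot Y_t=D_\nu-Y_t$ gives

$$(1-t)\ddot Y_t=\mathrm{Cov}_{\nu^{s,\theta}}\big(X,\ \langle\dot\theta,X\rangle-\dot s|X|^2/2\big).$$

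We have $C_P(\nu^{s,\theta})\le1/\delta$ and $\|Y_t\|_{L^2}\le\sqrt d$. Hence $\|\ddot Y_t\|_{L^2}\le C\sqrt d/(\delta(1-T)^4)$. The local error of one step is at most $N^{-2}$ times this bound.

Let $\ell(t)=C+t/(\delta+t^2/2)$. By (2) and Lemma 2.2, the step $x\mapsto x+\frac TNv_\nu(x,t)$ has a symmetric Jacobian with eigenvalues in $[0,1+\frac TN\ell(t)]$. The function $\ell$ is unimodal with maximum at most $C\delta^{-1/2}$. Its Riemann sum therefore exceeds its integral by at most $C$, and any product of the Lipschitz constants of the steps is at most $C/\delta$. Summing the $N$ local errors gives the second term. The first term follows from $W_2(\nu_T,\nu)\le(1-T)\|X_1-X_0\|_{L^2}$. $\square$

*Proof of Theorem 1.5.* Apply Theorem 4.3 with $\eta=c\varepsilon^2$. The elements of $\mathcal N$ are $\delta$-stable with $\delta=c\eta^{48}$. With $N=\lceil\delta^{-2}\eta^{-5}\rceil$, Lemma 5.1 adds an error of at most $C\eta\sqrt d$. The total is at most $\varepsilon\sqrt d$. By Theorem 3.1, the required sample size is at most $d^{\,\varepsilon^{-C}}$. $\square$

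*Remark 5.2.* Each $D_\nu$ can be replaced by a ReLU network, clipped to the cube, that approximates it uniformly on a large compact set. This changes the losses and the Euler outputs by arbitrarily small amounts, uniformly in the target. We do not bound the size of these networks.

## 6. Lower Bounds

All lower bounds come from one family of targets. Let $g$ be an odd antiderivative of the function $f$ in (1), applied coordinatewise. For a set $\mathcal C$ of sign vectors, we reward a point $x$ for the correlation $\max_{w\in\mathcal C}\langle w,g(x)\rangle$. We then smooth the reward by infimal convolution, just enough to meet Assumption 1.2.

**Proof Sketch** At reward strength $\eta$, aligning with one $w$ changes the logarithm of the partition function per coordinate by

$$-\frac{\eta^2\Delta}{2(a+b)}+O(\eta^3).$$

If $\Delta<0$, alignment wins. Taking $\mathcal C$ to be a code then creates exponentially many phases, whose weights cannot be learned without visiting them. If $\Delta=0$, the cubic term becomes visible at $\eta=d^{-1/3}$. This produces a Lipschitz function of variance $\eta^2d=d^{1/3}$. The exponent differs from the value $1/2$ in the critical Curie–Weiss model. Full proofs are in Appendix B.

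## 7. Conclusion

For densities on the cube with $-aI\preceq\nabla^2V\preceq bI$, the curve $a=\Lambda(b)$ separates polynomial from exponential sample complexity at fixed accuracy per coordinate. It also separates a bounded Grönwall exponent from one that is linear in $d$. The curve itself belongs to the learnable side. For an $\alpha$-Lipschitz score, the exponential dependence on dimension in end-to-end bounds is therefore intrinsic exactly when $\alpha>\alpha_c$. We have not addressed computational efficiency, or the best degree of the polynomial on the critical curve.

## A. Properties of the True Velocity Field

In this appendix, $\beta=a+b$ and $H=\nabla^2V$. Subscripts on $u$ denote partial derivatives.

### A.1. A one-dimensional identity

The function $f$ in (1) is even and has simple zeros at $\pm\frac12$. Thus $q=-f'/f$ is odd and satisfies

$$q'=\Lambda+bxq+q^2 .$$

It follows that $q'\ge\Lambda$, and that $q(x)\ge\Lambda x$ for $x\ge0$. Put $G=f^2e^{-bx^2/2}$, so that $G'=-(bx+2q)G$, and define

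$$r(x)=\frac1{G(x)}\int_x^{1/2}qG .$$

Then $r$ is even and $r'=(bx+2q)r-q$. For $x\ge0$ we have $G(x)=\int_x^{1/2}(by+2q)G\,\mathrm dy$, so $r(x)$ is a weighted average of $q(y)/(by+2q(y))$. Therefore

$$\frac{\Lambda}{b+2\Lambda}\le r\le\frac12 . \tag{5}$$

**Lemma A.1.** *Let $\phi\in C^2[-\frac12,\frac12]$ and $h=\phi'-bx$. If $\psi\in C^1[-\frac12,\frac12]$ vanishes at both endpoints, then*

$$\int\psi'^2e^{-\phi}=\int\Big\{\big(\psi'+(q-rh)\psi\big)^2+\big[\Lambda+r(b-\phi'')+r(1-r)h^2\big]\psi^2\Big\}e^{-\phi}.$$

*Proof.* Let $p=q-rh$. Since $p\psi^2\to0$ at the endpoints, integration by parts gives

$$\int\psi'^2e^{-\phi}=\int(\psi'+p\psi)^2e^{-\phi}+\int(p'-\phi'p-p^2)\psi^2e^{-\phi}.$$

Substituting $\phi'=bx+h$ gives

$$p'-\phi'p-p^2=(q'-bxq-q^2)+h\big[(bx+2q)r-q-r'\big]-rh'+r(1-r)h^2 .$$

The first term is $\Lambda$, and the second vanishes by the choice of $r$. $\square$

*Proof of Lemma 1.3.* The number $\Lambda(b)$ is the infimum of $\int\psi'^2e^{-bx^2/2}/\int\psi^2e^{-bx^2/2}$ over $\psi$ vanishing at the endpoints. This gives positivity and continuity. Lemma A.1 with $\phi=b'x^2/2$ shows that $\Lambda(b')\ge\Lambda(b)$ for $b'\le b$. Hence $\Lambda(\alpha)-\alpha$ is strictly decreasing.

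The even function $k(y)=e^{y^2}-2y\int_0^ye^{u^2}\mathrm du$ solves $k''-2yk'+2k=0$ and decreases from $1$ to $-\infty$ on $[0,\infty)$. So $f(x)=k(x\sqrt{\alpha_c/2})$ solves (1) with $b=\Lambda=\alpha_c$. $\square$

### A.2. Bochner's formula with a remainder

Let $\Phi=V+s|x|^2/2$, where $s\ge0$ and $V$ satisfies Assumption 1.2. Put $\mu=\mu_\Phi$ and $h=\nabla\Phi-bx$. Let $L=\sum_i\partial_{ii}-\nabla\Phi\cdot\nabla$ be the Neumann generator in $L^2(\mu)$. For $u$ in its domain, define the nonnegative functions

$$e_i=\sum_{j\ne i}u_{ij}^2+\big((H+aI)\nabla u\big)_i^2+(b-H_{ii})u_i^2+h_i^2u_i^2+\big(u_{ii}+q(x_i)u_i\big)^2 .$$

**Lemma A.2.** *Every $u$ in the domain of $L$ belongs to the Sobolev space $H^2$ and satisfies*

$$\int(Lu)^2\mathrm d\mu\ge\Big(\Delta+\frac s2\Big)\int|\nabla u|^2\mathrm d\mu+c\sum_i\int e_i\,\mathrm d\mu . \tag{6}$$

*Also, $\int(Lu)^2\mathrm d\mu\ge(s-a)\int|\nabla u|^2\mathrm d\mu$.*

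*Proof.* First let $u$ be a finite combination of the functions $\prod_i\cos(\pi k_i(x_i+\frac12))$. On the faces $x_j=\pm\frac12$ we have $u_j=0$, and $u_{ij}=0$ for $i\ne j$. Two integrations by parts therefore produce no boundary terms and give

$$\int(Lu)^2\mathrm d\mu=\int\Big(\sum_{i,j}u_{ij}^2+\langle(H+sI)\nabla u,\nabla u\rangle\Big)\mathrm d\mu .$$

This proves the second inequality.

Now apply Lemma A.1 to $\psi=u_i$ on each line in direction $i$. Writing $r_i=r(x_i)$ and $q_i=q(x_i)$, the integrand may be replaced by

$$\sum_{i\ne j}u_{ij}^2+\langle(H+aI)\nabla u,\nabla u\rangle+\sum_i\Big\{\big(u_{ii}+(q_i-r_ih_i)u_i\big)^2+\big[\Delta+(1-r_i)s+r_i(b-H_{ii})+r_i(1-r_i)h_i^2\big]u_i^2\Big\}.$$

Inequality (6) follows from (5), from $(H+aI)^2\preceq\beta(H+aI)$, and from

$$(u_{ii}+q_iu_i)^2\le2\big(u_{ii}+(q_i-r_ih_i)u_i\big)^2+\tfrac12h_i^2u_i^2 .$$

For general $u$, use test functions $e^{\Phi}\varphi$ with $\varphi\in H^1$ in the weak definition of $L$. Since $\nabla\Phi$ is bounded, this shows that $u$ is in the domain of the unweighted Neumann Laplacian. Its cosine series therefore converges in $H^2$. Pass to the limit, using Fatou's lemma for the $e_i$. $\square$

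*Proof of Lemma 2.1.* Absorb $-\langle\theta,x\rangle$ into $V$. Apply Lemma A.2 to an eigenfunction with $-Lu=\lambda u$ and $\lambda=1/C_P(\mu)$. For this function, $\int(Lu)^2\mathrm d\mu=\lambda\int|\nabla u|^2\mathrm d\mu$. $\square$

### A.3. Proof of Lemma 2.2

By Grönwall's inequality, the flow map of $v_\nu$ at each time $t<1$ is $e^{\Gamma(\nu)}$-Lipschitz. These maps are bounded in $L^2(\gamma)$, so a subsequence converges locally uniformly as $t\to1$. The limit is $e^{\Gamma(\nu)}$-Lipschitz and carries $\gamma$ to $\nu$.

Let $t_*\in(0,1)$ be the time at which $s=2a$. For $t\ge t_*$, the bound $\mathrm{Cov}(\nu^{s,\theta})\preceq(s-a)^{-1}I$ and (2) give

$$\nabla v_\nu\preceq\frac{t+a(1-t)}{t^2-a(1-t)^2}I\preceq\frac{2(1+a)}{t_*^2}I . \tag{7}$$

For $t\le t_*$, use $s\ge t^2$ and $(1-t)^{-3}\le1+Ct$ to get

$$\nabla v_\nu\preceq\frac{(1+Ct)\,t}{\delta+t^2/2}I\preceq\Big(\frac t{\delta+t^2/2}+2C\Big)I .$$

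Finally, $\int_0^1t(\delta+t^2/2)^{-1}\mathrm dt=\log(1+1/(2\delta))$. $\square$

### A.4. Proof of Lemma 2.3

Take $\Phi$ as in A.2, with $s\le1$. Define a small deformation $R$ of the identity by

$$R(x)_i=x_i+\frac\eta\beta\tanh\frac{h_i(x)}\eta .$$

Then $|R(x)-x|\le\eta\sqrt d/\beta$. Put $\kappa_i=\tanh^2(h_i/\eta)$, so that $\kappa_i\le\min\{1,|h_i|/\eta\}$. Since $\nabla h=H+(s-b)I$,

$$(\nabla R\,\nabla u)_i=\kappa_iu_i+\frac{1-\kappa_i}\beta\big((H+aI)\nabla u+s\nabla u\big)_i .$$

As $\Delta\ge0$ and $s^2\le s$, inequality (6) gives $\|\nabla R\,\nabla u\|_{L^2(\mu)}\le C\eta^{-1}\|Lu\|_{L^2(\mu)}$.

Let $F\in C^1(\mathbb R^d)$ be $1$-Lipschitz, and solve $-Lu=F\circ R-\int F\circ R\,\mathrm d\mu$. Then

$$\mathrm{Var}_\mu(F\circ R)=\int\langle\nabla F(R),\nabla R\,\nabla u\rangle\,\mathrm d\mu\le C\eta^{-1}\sqrt{\mathrm{Var}_\mu(F\circ R)} .$$

Thus $\mathrm{Var}_\mu(F\circ R)\le C\eta^{-2}$.

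Now put $U=\Phi_1-\Phi_0$, $\ell=\sup|\nabla U|$ and $W=W_1(\mu_{\Phi_0},\mu_{\Phi_1})$. For $\tau\in[0,1]$, the potential $\Phi_0+\tau U$ has the form just considered. Let $\mu_\tau$ and $R_\tau$ be its measure and deformation. Since $|\partial_\tau R_\tau|\le\ell/\beta$,

$$\Big|\frac{\mathrm d}{\mathrm d\tau}\int F\circ R_\tau\,\mathrm d\mu_\tau\Big|\le\frac\ell\beta+\frac C\eta\sqrt{\mathrm{Var}_{\mu_\tau}U}.$$

Moreover, $\int_0^1\mathrm{Var}_{\mu_\tau}U\,\mathrm d\tau=\int U\,\mathrm d(\mu_0-\mu_1)\le\ell W$. Integrating in $\tau$ and taking the supremum over $F$ gives

$$W\le C\big(\eta\sqrt d+\ell+\eta^{-1}\sqrt{\ell W}\big).$$

Absorb the last term by Young's inequality. $\square$

### A.5. The critical Poincaré constant

**Proposition A.3.** *If $\Delta=0$ and $\mu\in\mathcal P_d(a,b)$, then $C_P(\mu)\le Cd^{1/3}$.*

*Proof.* Take $s=0$ and $\lambda=1/C_P(\mu)$. Let $-Lu=\lambda u$ with $\int|\nabla u|^2\mathrm d\mu=1$. Then $\int u^2\mathrm d\mu=1/\lambda$, and (6) gives $\sum_i\int e_i\,\mathrm d\mu\le C\lambda$.

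**Averages along lines.** Fix a bounded function $\zeta$ supported in $[-\frac14,\frac14]$ with $\int\zeta=0$ and $\int\zeta f=1$. Define the following functions of the coordinates other than $x_i$:

$$p_i=\int h_i\,\mathrm dx_i,\quad S_i=\int\zeta(x_i)h_i\,\mathrm dx_i,\quad A_i=\int\zeta(x_i)u_i\,\mathrm dx_i,\quad E_i=\int e_i\,\mathrm dx_i .$$

Since $-\beta\le\partial_ih_i\le0$, we have $|h_i-p_i|\le\beta$. Let $\chi_i=\chi(p_i)$, where $\chi$ is a smooth function with values in $[0,1]$ that equals $1$ for $|p|\le\beta+1$ and $0$ for $|p|\ge\beta+2$.

Where $|p_i|\ge\beta+1$, we have $|h_i|\ge1$, so $u_i^2\le e_i$ along the whole line. On $B_i=\{|p_i|\le\beta+2\}$, the conditional density of $x_i$ lies between two positive constants. Hence

$$\sum_i\int_{B_i}E_i\,\mathrm d\mu\le C\lambda,\qquad\sum_i\int_{B_i}A_i^2\,\mathrm d\mu\le C. \tag{8}$$

**Three estimates.** We have $u_{ii}+qu_i=f\,\partial_i(u_i/f)$. The measure $f^2\mathrm dx$ satisfies a Poincaré inequality, because $(-\log f^2)''=2q'\ge2\Lambda$. So on almost every line, $u_i$ is within $C\sqrt{E_i}$ of a multiple of $f$ in $L^2(\mathrm dx_i)$. Integrating against $\zeta$ identifies the multiple up to the same error, and therefore

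$$\int(u_i-A_if)^2\mathrm dx_i\le CE_i .$$

The first estimate follows by splitting $u_i^2=\chi_iu_i^2+(1-\chi_i)u_i^2$:

$$1\le C\lambda+C\sum_i\int\chi_iA_i^2\,\mathrm d\mu. \tag{9}$$

Next, since $\int\zeta=0$, the quantity $|S_i|$ is at most a constant times the oscillation of $h_i$ on $[-\frac14,\frac14]$. This oscillation is $\int_{-1/4}^{1/4}(b-H_{ii})\,\mathrm dx_i$. Therefore

$$|S_i|A_i^2\le C\int(b-H_{ii})(A_if)^2\mathrm dx_i\le CE_i. \tag{10}$$

For the third estimate, let $x^y$ be $x$ with its $i$-th coordinate replaced by $y$. Then

$$\langle\nabla S_i,\nabla u\rangle(x)=\int\zeta(y)\sum_{j\ne i}H_{ij}(x^y)\,u_j(x)\,\mathrm dy .$$

Replacing $u_j(x)$ by $u_j(x^y)$ costs $O(\sqrt{E_i})$, because the rows of $H$ have norm at most $\beta$ and $e_i\ge\sum_{j\ne i}u_{ij}^2$. Moreover,

$$\sum_{j\ne i}H_{ij}u_j=\big((H+aI)\nabla u\big)_i+(b-H_{ii})u_i-\beta u_i .$$

The same calculation applies with $1$ in place of $\zeta$. We conclude that, almost everywhere,

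$$\langle\nabla S_i,\nabla u\rangle=-\beta A_i+O(\sqrt{E_i}),\qquad\langle\nabla p_i,\nabla u\rangle=-\beta\!\int\! u_i\,\mathrm dx_i+O(\sqrt{E_i}). \tag{11}$$

**A test function.** For $\eta>0$, let $\bar S_i$ be $S_i$ clipped to $[-\eta,\eta]$, and put $\Psi=\sum_i\chi_i\bar S_iA_i\in H^1$. By (8) and the Cauchy–Schwarz inequality,

$$\Big|\int\langle\nabla\Psi,\nabla u\rangle\,\mathrm d\mu\Big|=\lambda\Big|\int u\Psi\,\mathrm d\mu\Big|\le C\eta\sqrt{\lambda d}.$$

The product rule splits the integral on the left into three parts.

- Differentiating $A_i$ contributes $O(\eta\sqrt{\lambda d})$, by (8) and $|\nabla A_i|^2\le CE_i$.
- Differentiating $\chi_i$ contributes $O(\eta\lambda)$. Indeed, $u_i^2\le e_i$ where $\chi'(p_i)\ne0$, so by (11) both $A_i$ and $\langle\nabla p_i,\nabla u\rangle$ are $O(\sqrt{E_i})$ there.
- Differentiating $\bar S_i$ contributes $-\beta\sum_i\int_{\{|S_i|<\eta\}}\chi_iA_i^2\,\mathrm d\mu+O(\sqrt\lambda)$, by (8) and (11).

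By (8) and (10), the remaining sum $\sum_i\int_{\{|S_i|\ge\eta\}}\chi_iA_i^2\,\mathrm d\mu$ is at most $C\lambda/\eta$. Inserting these bounds into (9) gives

$$1\le C_1\big(\lambda+\sqrt\lambda+\lambda/\eta+\eta\lambda+\eta\sqrt{\lambda d}\big),$$

where $C_1$ depends only on $a$ and $b$. Choose $\eta=2C_1\lambda$. Then either $\lambda\ge c$ or $\lambda^{3/2}\sqrt d\ge c$. In both cases $\lambda\ge cd^{-1/3}$. $\square$

## B. Hard Targets

### B.1. Construction

The construction uses the regularization of Lasry & Lions (1986). The second-order expansion below is the one that links infimal convolution to the Poincaré inequality (Bobkov et al., 2001).

Let $\rho_b$ be the law on $[-\frac12,\frac12]$ with density proportional to $e^{-bx^2/2}$. Put $g(x)=\int_0^xf$, and scale $f$ so that $\int g^2\mathrm d\rho_b=1$. By (1), $g''-bxg'=-(b+\Lambda)g$ and $g'(\pm\frac12)=0$. Hence $\int g'^2\mathrm d\rho_b=b+\Lambda$. Extend $g$ to a smooth odd function on $\mathbb R$ with compact support.

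For small $\eta>0$, put $b'=b-2\eta\|g''\|_\infty$, $\beta'=a+b'$ and $\rho=\rho_{b'}$. For a subgroup $\mathcal C$ of $\{\pm1\}^d$ under coordinatewise multiplication, define

$$U(x)=\inf_{y\in\mathbb R^d}\Big\{\eta\max_{w\in\mathcal C}\langle w,g(y)\rangle+\frac{\beta'}2|x-y|^2\Big\},\qquad\mu=Z^{-1}e^{U}\rho^{\otimes d},$$

where $Z$ is the normalizing constant.

The function $U-\beta'|x|^2/2$ is an infimum of affine functions, so it is concave. If $\eta\|g''\|_\infty\le\beta'/2$, then adding $\eta\|g''\|_\infty|x|^2$ to the expression in braces makes it jointly convex in $(x,y)$. So $U+\eta\|g''\|_\infty|x|^2$ is convex. The potential $b'|x|^2/2-U$ therefore has weak Hessian between $-aI$ and $bI$.

Since $g$ is odd, $\mu$ is invariant under the sign changes in $\mathcal C$. A radial mollification makes the potential smooth, preserves these properties and changes it by at most $1/d$ on the cube. This alters the density by a factor $1+O(1/d)$, which affects none of the conclusions below. We thus regard $\mu$ as an element of $\mathcal P_d(a,b)$.

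For $|\tau|\le\eta$, let $u_\tau(x)=\inf_{y\in\mathbb R}\{\tau g(y)+\beta'(x-y)^2/2\}$. The minimizer satisfies $y=x-\tau g'(y)/\beta'$, and $\partial_\tau u_\tau=g(y)$. Uniformly in $x$,

$$\partial_\tau u_\tau=g-\frac{\tau g'^2}{\beta'}+O(\tau^2),\qquad u_\tau=\tau g-\frac{\tau^2g'^2}{2\beta'}+O(|\tau|^3). \tag{12}$$

We have $\int g\,\mathrm d\rho=0$, and replacing $\rho_b$ by $\rho$ changes the moments of $g$ and $g'$ by $O(\eta)$. Consequently,

$$\log\int e^{u_\tau}\mathrm d\rho=-\frac{\tau^2\Delta}{2(a+b)}+O(\eta^3). \tag{13}$$

Write $\Sigma_\tau(x)=\sum_iu_\tau(x_i)$ and $M(x)=d^{-1/2}\sum_ig(x_i)$. The function $M$ is $C$-Lipschitz. When $\mathcal C=\{\pm\mathbf 1\}$, we have $\int M\,\mathrm d\mu=0$, and the minimax theorem gives

$$U=\max_{|\tau|\le\eta}\Sigma_\tau. \tag{14}$$

### B.2. Lower bounds on the Poincaré constant

**Proposition B.1.** *If $\Delta>0$, then $\liminf_{d\to\infty}C_P^*(d)\ge1/\Delta$. For large $d$, we have $C_P^*(d)\ge cd^{1/3}$ if $\Delta=0$, and $C_P^*(d)\ge e^{cd}$ if $\Delta<0$.*

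*Proof.* **Case $\Delta>0$.** Take $\mathcal C=\{\pm\mathbf1\}$ and $\eta=K/\sqrt d$, with $K$ fixed. By (12) and (14),

$$U=\max_{|p|\le K}\Big\{pM-\frac{p^2|\nabla M|^2}{2\beta'}\Big\}+O(K^3/\sqrt d).$$

Under $\rho^{\otimes d}$, the variable $M$ converges in law to a standard Gaussian, and $|\nabla M|^2\to b+\Lambda$ in probability. Since $0\le U\le K|M|$ and $M$ is uniformly sub-Gaussian, we may pass to the limit in expectations. Thus $\int|\nabla M|^2\mathrm d\mu\to b+\Lambda$, and $\mathrm{Var}_\mu M$ converges to the variance of the density proportional to

$$\exp\Big(\max_{|p|\le K}\Big\{py-\frac{p^2}{2\kappa}\Big\}-\frac{y^2}2\Big),\qquad\kappa=\frac{a+b}{b+\Lambda}<1 .$$

As $K\to\infty$, this variance tends to $1/(1-\kappa)$ by monotone convergence. It remains to note that $(1-\kappa)(b+\Lambda)=\Delta$.

**Case $\Delta=0$.** Take $\mathcal C=\{\pm\mathbf1\}$ and $\eta=d^{-1/3}$, and put $K=\eta\sqrt d=d^{1/6}$. Let $P_\tau$ be the product law proportional to $e^{\Sigma_\tau}\rho^{\otimes d}$. By (13), its normalizing constant lies between $c$ and $C$ for all $|\tau|\le\eta$.

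By (12), under $P_\tau$ the variable $\partial_\tau\Sigma_\tau$ has mean $O(\eta^2d)$ and variance $O(d)$. Together with (14), this gives

$$Z\le1+\int_{-\eta}^\eta\!\int|\partial_\tau\Sigma_\tau|\,e^{\Sigma_\tau}\mathrm d\rho^{\otimes d}\,\mathrm d\tau\le1+C\eta\big(\eta^2d+\sqrt d\big)\le CK .$$

Under $P_\tau$, the variable $M$ has mean $\tau\sqrt d+O(\eta^2\sqrt d)=\tau\sqrt d+o(1)$ and variance $1+o(1)$. Chebyshev's inequality gives $P_\tau(|M-\tau\sqrt d|\le3)\ge1/2$. Since $U\ge\Sigma_\tau$, it follows that

$$\mu\big(|M-\tau\sqrt d|\le3\big)\ge c/K .$$

Choose at least $cK$ values of $\tau$ in $[\eta/2,\eta]$, spaced by $7/\sqrt d$. The corresponding events are disjoint, so $\mu(M\ge K/4)\ge c$. Hence $\mathrm{Var}_\mu M\ge cK^2=cd^{1/3}$.

**Case $\Delta<0$.** By (13), we can fix $\eta$, independent of $d$, such that $2c_0:=\log\int e^{u_\eta}\mathrm d\rho>0$. For any subgroup $\mathcal C$,

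$$\Sigma_\eta(x)\le U(x)\le\eta\max_{w\in\mathcal C}\langle w,g(x)\rangle .$$

The left inequality gives $Z\ge e^{2c_0d}$. With $\delta=c_0/\eta$, the right inequality then gives

$$\mu\Big(\max_{w\in\mathcal C}\langle w,g(x)\rangle\le\delta d\Big)\le e^{-c_0d}. \tag{15}$$

Take $\mathcal C=\{\pm\mathbf 1\}$, and let $F$ be $M/(\delta\sqrt d)$ clipped to $[-1,1]$. By symmetry and (15), $\mathrm{Var}_\mu F\ge1-e^{-c_0d}$, while $\int|\nabla F|^2\mathrm d\mu\le Ce^{-c_0d}$. $\square$

### B.3. Proof of Theorem 1.6

By continuity of $\Lambda$, choose positive $a_0<a$ and $b_0<b$ with $a_0>\Lambda(b_0)$. Run the construction of B.1 with $(a_0,b_0)$, and fix $\eta$, $c_0$ and $\delta$ as in (15).

**A code.** Put $J=\max\{2,\,8\|g\|_\infty^2/\delta^2\}$. Draw $\lfloor d/(4J^2)\rfloor$ independent uniform sign vectors. Each nonempty product of them is uniform. By Hoeffding's inequality and a union bound, for large $d$ they generate, with positive probability, a subgroup $\mathcal C$ such that

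$$|\mathcal C|\ge e^{cd},\qquad|\langle w,w'\rangle|\le d/J\quad\text{for distinct }w,w'\in\mathcal C .$$

Let $\mu\in\mathcal P_d(a_0,b_0)$ be the corresponding law.

Suppose that $j\ge1$ codewords satisfy $\langle w,g(x)\rangle\ge\delta d/2$ at some point $x$. Summing these inequalities and applying the Cauchy–Schwarz inequality gives

$$\frac{j\delta d}2\le\|g\|_\infty\,d\,\sqrt{j+j^2/J}.$$

This forces $j\le J$.

**Perturbing the weights of the phases.** Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ below $\delta/2$ and to $1$ above $\delta$. For $\omega\in\{\pm1\}^{\mathcal C}$, put

$$\psi_w(x)=\chi\Big(\frac{\langle w,g(x)\rangle}d\Big),\qquad\Psi_\omega=\sum_{w\in\mathcal C}\omega_w\psi_w,\qquad\pi_\omega\propto e^{\Psi_\omega}\mu .$$

At most $J$ terms are active at any point. Thus $|\Psi_\omega|\le J$, $|\nabla\Psi_\omega|\le C/\sqrt d$ and $\|\nabla^2\Psi_\omega\|_{\mathrm{op}}\le C/d$. In particular, $\pi_\omega\in\mathcal P_d(a,b)$ for large $d$.

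By the invariance of $\mu$, all the $\psi_w$ have the same distribution, so $\int\psi_w\,\mathrm d\mu\le J/|\mathcal C|$. By (15), $\sum_w\int\psi_w^2\,\mathrm d\mu\ge1-e^{-c_0d}$. For large $d$, therefore,

$$\mathrm{Var}_\mu\psi_w\ge\frac1{2|\mathcal C|}\qquad\text{for every }w\in\mathcal C. \tag{16}$$

For two sign patterns $\omega$ and $\omega'$, let $F=\Psi_\omega-\Psi_{\omega'}$. For $\tau\in[0,1]$, the law $\nu_\tau\propto e^{\Psi_{\omega'}+\tau F}\mu$ satisfies $\nu_\tau\ge e^{-2J}\mu$. Using $F$ as a test function gives

$$W_1(\pi_\omega,\pi_{\omega'})\ge c\sqrt d\int F\,\mathrm d(\pi_\omega-\pi_{\omega'})=c\sqrt d\int_0^1\mathrm{Var}_{\nu_\tau}F\,\mathrm d\tau\ge c\,e^{-2J}\sqrt d\;\mathrm{Var}_\mu F. \tag{17}$$

**Most weights remain hidden.** Draw $\omega$ uniformly. Generate the $n$ observations by rejection sampling: propose $x\sim\mu$ and accept it with probability $e^{\Psi_\omega(x)-J}\ge e^{-2J}$. Each proposal requires us to reveal at most $J$ of the signs $\omega_w$. The expected number of revealed signs is thus at most $Je^{2J}n$. This is at most $|\mathcal C|/2$ when $n\le e^{cd}$, with $c$ small and $d$ large.

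Condition on the whole sampling process, the revealed signs and the randomness of the estimator. The unrevealed signs remain independent and uniform. Let $\omega'$ be obtained from $\omega$ by resampling them. Then $(\widehat\pi,\omega)$ and $(\widehat\pi,\omega')$ have the same law. The triangle inequality, (17) and (16) give

$$2\,\mathbb E\,W_1(\widehat\pi,\pi_\omega)\ge\mathbb E\,W_1(\pi_\omega,\pi_{\omega'})\ge c\sqrt d\;\mathbb E\sum_{w\text{ unrevealed}}2\,\mathrm{Var}_\mu\psi_w\ge\frac c2\sqrt d .$$

The supremum over targets is at least this average. $\square$

## C. Proof of Theorem 1.4

**Poincaré constants.** The lower bounds are Proposition B.1. The upper bound is Lemma 2.1 when $\Delta>0$, and Proposition A.3 when $\Delta=0$. When $\Delta<0$, the potential $V$ differs from an affine function by at most $Cd$. An affine potential satisfies Assumption 1.2 with $a=\Lambda/2$, so its Poincaré constant is at most $2/\Lambda$. Comparing the two densities gives $C_P(\pi)\le e^{Cd}$.

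**Grönwall exponents.** When $\Delta>0$, every target is $\Delta$-stable, and Lemma 2.2 gives $\nabla v_\pi\preceq CI$.

In the other two cases, Lemma 2.1 shows that (7) still holds for $t\ge t_*$. For $t\le t_*$, equation (2) gives $\nabla v_\pi\preceq Ct\,\mathrm{Cov}(\pi^{s,\theta})$. This covariance is always at most $(d/4)I$, so $\Gamma^*(d)\le Cd$. When $\Delta=0$, it is also at most $2t^{-2}I$, and hence

$$\Gamma^*(d)\le C+C\int_0^1\min\{td,\,1/t\}\,\mathrm dt\le C\log d .$$

Conversely, Lemma 2.2 and the Gaussian Poincaré inequality give $C_P(\pi)\le e^{2\Gamma(\pi)}$. The lower bounds on $\Gamma^*(d)$ therefore follow from those on $C_P^*(d)$. $\square$
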